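# Blind Coded Diffraction: Multi-View Fourier Phase Retrieval With Unknown Random Masks and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-view phase retrieval, each sensor records intensities of an unknown part of a global signal. We study Fourier sensing, where even a full view does not in general determine the signal. We show that random blockage makes the problem solvable, although no mask is known. The signal has $K\ge4$ nonzero entries on an arbitrary support, and each entry is visible to each sensor independently with a fixed probability $p\in(0,1)$. Recovery is up to shift, conjugate reflection and global phase, and uses polynomially many arithmetic operations.

Our first two results assume an explicit separation condition, which holds almost surely for independent entries with continuously distributed moduli. Under it, $O(\log K)$ noiseless oversampled patterns determine the signal, even if a small constant fraction of the sensors report arbitrary data. Every other sensor then recovers its own view. The order $\log K$ is necessary even for known masks. Polylogarithmically many patterns give stable recovery under noise that is polynomially small in the separation.

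Our third result needs no separation. Every such signal is recovered to accuracy $\varepsilon$ from five intensities per sensor at random frequencies, under independent zero-mean noise of any finite variance. The number of sensors is polynomial in $K$, the dynamic range, the noise level and $1/\varepsilon$, and logarithmic in the signal length.

## I. Introduction

Networked sensors often see only part of a scene, and many receivers record only intensity. Tian, Zhang and Hanzo [1] modeled partial views by unknown binary masks. Yang [2] combined this model with phaseless measurements and outliers. That scheme relies on designed sparse sensing matrices: the devices form $B$ groups with disjunct matrices, and each signal entry is hidden from fewer than $B$ devices. It recovers the amplitudes of the global signal, and it leaves reconstruction of the global signal itself for future work. In diffraction imaging and far-field array sensing, however, physics dictates a Fourier sensing matrix. This matrix has no zero entries, and an unobstructed view of a length-$N$ signal can be compatible with $2^{N-2}$ inequivalent signals [3].

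The standard remedy is coded diffraction, in which the signal is multiplied by *known* random masks. For suitable mask distributions, the number of masks sufficient for efficient recovery has fallen from $O(\log^4N)$ [4] to $O(\log^2N)$ [5], and recently to $O(\log N)$ [6]. Much less is known about uncertain masks. Uniqueness has been proved for phase masks that are approximately known [7], and for shifts of one generic unknown window [8]. Neither work gives a polynomial-time guarantee. Without masks, almost every sparse signal with aperiodic support is identifiable [9]. The algorithm of [9], however, is guaranteed only for random supports of size $O(N^{1/2-\epsilon})$, or $O(N^{1/4-\epsilon})$ under noise. To our knowledge, no efficient recovery guarantee exists for coded diffraction with independent, entirely unknown masks.

This letter shows that the unknown blockages of the multi-view model can serve as the code.

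- For separated signals (Definition 1), Theorem 1 gives exact recovery from the optimal order of $\log K$ noiseless views, and it tolerates faulty devices.
- For the same signals, Theorem 2 gives stability with polylogarithmically many views.
- Theorem 3 removes the separation condition, at the price of polynomially many devices. In particular, intensity moments of order at most five determine every signal with at least four nonzero entries, up to the trivial ambiguities.
- Theorem 4 recovers the local views of a separated signal.

Several ingredients have earlier sources. Reading an autocorrelation inward from its largest lag goes back to recursive phasing [10] and to turnpike algorithms [11]. Intensity correlations are used for phasing in [12], [13]. Voting on repeated values, and the order of global and then local recovery, follow [2]. The new steps are a cross-view test that decides on which side of the signal an entry lies, a conditioning bound that prevents error growth in the recursion, and moment inversion formulas that need no genericity.

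## II. Problem Statement and Basic Assumptions

Consider $I$ devices and a central server. The global signal $\mathbf s=(s_0,\dots,s_{N-1})\in\mathbb C^N$ is extended by zero to $\mathbb Z$ and scaled so that $\|\mathbf s\|_2\le1$. Its support $\mathcal K$ is unknown and has size $K\ge4$. The case $K=N$ is allowed.

Device $i$ sees $\mathbf s^{(i)}=\mathbf D^{(i)}\mathbf s$, where $\mathbf D^{(i)}=\mathrm{diag}(d^{(i)}_n)$ is binary and unknown. At known frequencies $\omega^{(i)}_m$ it measures

$$y^{(i)}_m=\Big|\sum_n d_n^{(i)}s_n\,\mathrm e^{-\jmath n\omega^{(i)}_m}\Big|^2+w_m^{(i)},\qquad 1\le m\le M. \tag{1}$$

We omit the device index when it is clear. The noiseless intensity equals $\sum_{|k|<N}r_k\mathrm e^{-\jmath k\omega}$, where

$$r_k=\sum_n d_nd_{n+k}\,\bar s_ns_{n+k} \tag{2}$$

is the autocorrelation of the view. A device can compute $\mathbf r$ by standard means in each of the following settings.

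- With $2N-1+2t$ equispaced frequencies and at most $t$ arbitrary outliers, Reed–Solomon decoding gives $\mathbf r$ exactly.
- Without noise, $2K^2$ consecutive frequencies of the $(2N-1)$-point grid suffice by Prony's method, because $\mathbf r$ has fewer than $K^2$ nonzero lags.
- With the full grid and noise of root-mean-square size at most $\sigma$, the inverse DFT gives $\|\hat{\mathbf r}-\mathbf r\|_2\le\sigma$.

The data do not change under a global phase, or when the signal and all masks undergo a common shift or conjugate reflection. We call signals related in this way *equivalent*. The Euclidean distance from $\hat{\mathbf s}$ to the nearest signal equivalent to $\mathbf s$ is written $\mathrm{dist}(\hat{\mathbf s},\mathbf s)$. Running times count arithmetic operations, comparisons and square roots.

**Assumption 1.** The bits $d_n^{(i)}$ are independent Bernoulli variables with mean $p\in(0,1)$.

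We put $v=p(1-p)$. The symbols $c_p,C_p$ denote positive constants depending only on $p$, and $C$ denotes an absolute constant. Their values may change between occurrences. Failure probabilities satisfy $0<\delta\le1/2$.

**Definition 1.** The signal is *$\gamma$-separated* if

$$|\bar s_ns_{n+k}\pm\bar s_{n'}s_{n'+k}|\ge\gamma \tag{3}$$

for both signs, all $k\ge0$, and all integers $n\ne n'$ with $s_ns_{n+k}\ne0$. It is *separated* if this holds for some $\gamma>0$.

Taking $n'$ outside the support shows that $|s_n|^2\ge\gamma$ on $\mathcal K$, and hence $K\le1/\gamma$. The condition does not restrict the support. It holds almost surely when the nonzero entries are independent with continuously distributed moduli, as in the signal model of [2]. If the moduli also have bounded densities and second moments, the normalized signal has $\gamma=\Omega(\delta^3K^{-7})$ with probability $1-\delta$ (Appendix A).

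Our counterpart of disjunctness is a property of the masks, namely the classical covering-array property [14].

**Definition 2.** The masks are *$\lambda$-covering* if every binary pattern on every set of at most eight indices of $\mathcal K$ occurs at $\lambda$ or more devices.

## III. Cooperative Global Signal Reconstruction

After a shift, $\{0,L\}\subseteq\mathcal K\subseteq[0,L]$ for some $L$. The *depth* of an index $n$ is $\min(n,L-n)$. Let $g$ be the smallest positive depth in $\mathcal K$. Since $K\ge4$, we have $g<L/2$. Define

$$\chi=\bar s_0s_L,\qquad a_n=\bar s_n/\bar s_0,\qquad b_n=s_{L-n}/s_L,\qquad d'_n=d_{L-n}.$$

Conjugate reflection exchanges $(a,d)$ with $(b,d')$ and preserves $\chi$.

A device is *anchored* if $d_0=d_L=1$. For such a device and $0<j<L$, equation (2) becomes

$$P_j:=\frac{r_{L-j}}{\chi}=a_jd_j+b_jd'_j+\sum_{n=g}^{j-g}a_nb_{j-n}\,d_nd'_{j-n}. \tag{4}$$

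For $0<j<L/2$, we call $(a_j,d_j)$ a *left component* of depth $j$ if $a_j\neq0$. Likewise, $(b_j,d'_j)$ is a *right component* if $b_j\ne0$. A component thus consists of one value and one bit per anchored device.

The linear terms of (4) reveal a component, but not its side. The side becomes visible $g$ lags later, through the presence or absence of a cross term.

### A. Exact Recovery With Faulty Devices

Each device reports its autocorrelation. At most $f$ devices are *faulty* and report arbitrary data. A value is *frequent* in a group of devices if more than $f$ of them give it.

**Step I: Anchor Detection**

- Let $L$ be the largest lag with a nonzero frequent value, and let $\chi$ be that value.
- Retain the devices that report $\chi$ at lag $L$.

**Step II: Inward Peeling.** For each integer $1\le j<L/2+g$, in increasing order, perform the following two operations when they apply. The number $g$ is found on the way, as the first depth with a component.

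- *Orientation.* Suppose that $l=j-g$ satisfies $g<l<L/2$ and that a component $(t,e)$ of depth $l$ has been found.
  1. Use only the devices at which the right component of depth $g$ and the other component of depth $l$ are masked, where these components exist.
  2. Subtract from $P_j$ the terms of the sum in (4) with $g<n<l$.
  3. Let $m_{xx'}$ be the average of the *distinct* frequent values of the result among the devices with $(d_g,e)=(x,x')$.
  4. Declare $(t,e)$ left if $m_{11}-m_{10}-m_{01}+m_{00}=0$, and right otherwise. A second component of depth $l$ receives the opposite side.

- *Discovery.* If $j\le L/2$, subtract the whole sum in (4) from $P_j$.
  1. For $j<L/2$, the frequent values form a set $\{0\}$, $\{0,t\}$ or $\{0,t,t',t+t'\}$. Record the values $t,t'$ that are present, and read each device's bits from its residual. A device with any other residual receives zero bits.
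  2. At depth $g$, declare one component left, and the other, if any, right.
  3. For $j=L/2$, a nonzero frequent value means that $L/2\in\mathcal K$. The devices giving this value have $d_{L/2}=1$.

**Step III: Scale and Center Recovery**

- Choose a component of the largest depth $l<L/2$. Use the devices at which it is visible while any other support index of depth $l$ or $L/2$ is masked. The frequent value of
$$r_l-\chi\sum_{\substack{n+m=L-l\\ 0\le n,m<L/2}}a_nb_m\,d_nd'_m \tag{5}$$
is $|s_0|^2\bar a_l$ for a left component and $|s_L|^2\bar b_l$ for a right one. Together with $|\chi|=|s_0s_L|$, this gives $|s_0|$.
- Take $s_0>0$ and $s_L=\chi/s_0$. For $n<L/2$, set $s_n=s_0\bar a_n$ and $s_{L-n}=s_Lb_n$.
- If $L/2\in\mathcal K$, use the devices with $d_g=d_{L/2}=1$ and $b_gd'_g=0$. Subtract from $r_{L/2-g}$ all terms not involving $s_{L/2}$. The frequent value is $\bar s_gs_{L/2}$, which gives the last entry.

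**Theorem 1.** *Let $\mathbf s$ be separated and let the masks be $(2f+1)$-covering. Suppose that all but at most $f$ devices report their exact autocorrelations. The faulty devices and their reports may depend on the signal and on all masks. Given only $f$ and the reports, Steps I–III return a signal equivalent to $\mathbf s$ in time polynomial in $N$ and $I$.*

*Under Assumption 1, with $p_0=\min(p,1-p)^8$, the covering condition holds with probability at least $1-\delta$ whenever*

$$I\ge\frac{8}{p_0}\Big(8\ln(2K)+\ln\frac1\delta\Big)\qquad\text{and}\qquad 2f+1\le\frac{p_0I}{2}. \tag{6}$$

*Conversely, if $I\le\ln K/\ln\frac1{1-p}$, then with probability at least $1-1/\mathrm e$ some nonzero entry is hidden from every device.*

*Proof:* See Appendix A. ∎

For separated signals, not knowing the masks therefore costs at most a constant factor in the number of views. If $K$ is replaced by $N$ in (6), one draw of the masks serves all separated signals simultaneously.

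### B. Stable Recovery Under Bounded Noise

Step II reuses earlier estimates at every depth, so a direct error bound grows geometrically with the number of components. We avoid this by re-estimating all earlier values at each depth. Run the protocol with $f=0$ and two changes.

- Treat two numbers as equal when they differ by less than $\gamma/2$, and keep one representative of each cluster.
- After each stage $j<L/2$, let $\hat\theta$ list the estimated values of all components found so far. Let $F_i(\hat\theta)$ be the vector $(P_1,\dots,P_j)$ that (4) predicts for device $i$, and let $\hat P^{(i)}$ be its measured counterpart. Take one Gauss–Newton step:
$$\hat\theta\leftarrow\hat\theta+\arg\min_h\sum_{i\text{ anchored}}\big\|\hat P^{(i)}-F_i(\hat\theta)-F_i'(\hat\theta)h\big\|_2^2. \tag{7}$$

Components whose side is still undecided enter $P_1,\dots,P_j$ only linearly, and in the same way on either side. Hence the server knows $F_i$.

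**Theorem 2.** *Fix a $\gamma$-separated signal, with $\gamma$ known. Let Assumption 1 hold with $I\ge C_p\log^3\frac{N}{\gamma\delta}$. With probability at least $1-\delta$ over the masks, the following holds for all reports satisfying $\|\hat{\mathbf r}^{(i)}-\mathbf r^{(i)}\|_2\le\sigma\le c_p\gamma^4$ for every $i$. The modified protocol runs in polynomial time, finds the support up to equivalence, and achieves*

$$\mathrm{dist}(\hat{\mathbf s},\mathbf s)\le C_p\gamma^{-4}\sigma .$$

*Proof:* See Appendix B. ∎

The main step is Lemma 1 in that appendix. At every depth, the normalized Jacobian in (7) has smallest singular value at least a constant that depends only on $p$.

### C. Arbitrary Signals From Five Intensities per Device

Separation fails for important signals, such as point sources of equal amplitude. For these we estimate moments across devices instead of decoding individual masks.

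**Assumption 2.** Each device takes $M=5$ frequencies, drawn independently and uniformly from the $(2N-1)$-point grid. The frequencies, masks and noise values are mutually independent. Each noise value has mean zero and variance at most $\sigma^2$.

This includes the Gaussian outliers simulated in [2], at any outlier rate. The products $\prod_{m\le t}y_m\mathrm e^{\jmath k_m\omega_m}$ with $t\le5$ are unbiased estimates of $\mathbb E[r_{k_1}\cdots r_{k_t}]$. Appendix C inverts these moments by explicit formulas.

**Theorem 3.** *Let $\mathbf s$ be any signal with $K\ge4$, $\|\mathbf s\|_2\le1$ and $|s_n|^2\ge\gamma$ on its support. No separation is required. Let Assumptions 1 and 2 hold, with $p$ and $\gamma$ known. For $0<\varepsilon<1$, if*

$$I\ge C_p(1+\sigma)^{10}\gamma^{-C}\varepsilon^{-16}\log(N/\delta),$$

*then a polynomial-time estimator achieves $\mathrm{dist}(\hat{\mathbf s},\mathbf s)\le\varepsilon$ with probability at least $1-\delta$. In particular, for known $p$, the moments $\mathbb E[r_{k_1}\cdots r_{k_t}]$ with $t\le5$ determine every signal with $K\ge4$ up to equivalence.*

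*Proof:* See Appendix C. ∎

The last statement is false for $p=1$ by [3]. Thus any rate of independent blockage strictly between zero and one removes all nontrivial ambiguities among these signals.

## IV. Local Signal Reconstruction

The server broadcasts $\hat{\mathbf s}$, and indices now refer to this representative. Each device, anchored or not, finds its mask from its own data.

1. Find the largest $k\ge0$ with $|\hat r_k|>\gamma/2$. If there is none, the view is empty.
2. Choose the $n$ for which $\bar{\hat s}_n\hat s_{n+k}$ is nearest to $\hat r_k$. Set $d_n=d_{n+k}=1$, and set all bits outside $[n,n+k]$ to zero.
3. For $j=1,\dots,\lfloor k/2\rfloor$, choose $d_{n+j}$ and $d_{n+k-j}$ so that the value predicted by (2) is nearest to $\hat r_{k-j}$.

**Theorem 4.** *Let $\mathbf s$ be $\gamma$-separated. Suppose that $\hat{\mathbf s}$ has support $\mathcal K$, that $\|\hat{\mathbf s}-\mathbf s\|_2\le\gamma/20$, and that $|\hat r_k-r_k|\le\gamma/20$ for all $k$. Then, for any mask, this rule finds $d_n$ exactly for all $n\in\mathcal K$.*

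*Proof:* See Appendix D. ∎

Under Theorem 1, every non-faulty device therefore recovers its view exactly. Under Theorem 2 with $\sigma\le c_p\gamma^5$, every device recovers its view with error at most $C_p\gamma^{-4}\sigma$. In both cases all devices share the same shift, reflection and phase.

## V. Performance Discussion

The results are analytical. We report no simulations, and we have not optimized the constants or exponents.

Theorem 1 matches the logarithmic number of patterns established for known masks in [6]. Unlike [6], it requires separation and the aperiodic autocorrelation of each view. In contrast to [9], the support may have any shape and any size from $4$ to $N$.

Compared with [2], the global signal is recovered together with its phases, and no sensing matrix has to be designed. Each entry may be hidden from any fixed fraction of the devices below one. On the other hand, the masks must be diverse in the sense of Definition 2 or Assumption 1. We also make no privacy claim, since an autocorrelation carries the same information as the noiseless intensities.

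Theorems 1, 2 and 4 also apply to images. Placing rows of length $N_1$ at stride $2N_1$ gives a one-dimensional signal whose autocorrelation is a rearrangement of the two-dimensional one. Whether $O(\log K)$ views suffice for efficient recovery without separation remains open.

## Appendix A: Proof of Theorem 1

Apply (3) at lag $L-j$, and use $|\chi|\le1$. For $0<j<L$ with $(a_j,b_j)\ne(0,0)$, this gives

$$|a_j\pm b_j|\ge\gamma. \tag{8}$$

Also, every nonzero $a_j$ or $b_j$ has modulus at least $\sqrt\gamma\ge\gamma$.

*Frequent values.* Suppose that all bits found so far are correct at the non-faulty devices. Each group used by the protocol is defined by fixing some bits. Within the group, the tested quantity at a non-faulty device depends on at most two further bits. At most eight support indices are involved in total, including $0$ and $L$.

By the covering property, every possible value is given by at least $f+1$ non-faulty devices. Any other value is given only by faulty devices. Hence the frequent values are exactly the possible values.

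*Step I.* This step is correct because $r_k=0$ for $k>L$ and $r_L=\chi d_0d_L$.

*Step II.* The choice made at depth $g$ selects one of $\mathbf s$ and its conjugate reflection, and it ensures $a_g\neq0$. We use induction on $j$. Before stage $j$, all components of depth below $j$ are known. Those of depth $g$ or of depth below $j-g$ have been oriented.

In the orientation test we have $j=l+g<L$, and the subtracted terms involve only depths in $(g,l)$. The remainder is

$$a_jd_j+b_jd'_j+a_gb_l\,d_gd'_l+a_lb_g\,d_ld'_g .$$

The last term vanishes at the selected devices. The third term equals $a_gt\,d_ge$ if $(t,e)$ is a right component, and zero if it is a left component. The first two terms do not contribute to $m_{11}-m_{10}-m_{01}+m_{00}$, as the following three cases show.

- If $j\notin\{L-g,L-l\}$, the group places no constraint on the indices $j$ and $L-j$. The two terms then have the same set of possible sums in all four groups.
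- If $j=L-g$, their sum at the selected devices is a function of $d_g$ alone.
- If $j=L-l$, their sum at the selected devices is a function of $e$ alone.

The test statistic is therefore $0$ for a left component. For a right component it is $a_gt$, which has modulus at least $\gamma$.

In the discovery operation, all components in the sum in (4) are now oriented, so the residual is $a_jd_j+b_jd'_j$. If $j<L/2$ and both values are nonzero, the numbers $0,a_j,b_j,a_j+b_j$ are at least $\gamma$ apart by (8). Among the three nonzero ones, only $a_j+b_j$ is the sum of the other two. The other two candidate identities fail by $2|a_j|$ and $2|b_j|$. The values and bits are therefore found correctly.

The cases with one or no component are immediate. For $j=L/2$, the residual is $(a_j+b_j)d_{L/2}$, and (8) applies again. This completes the induction.

*Step III.* At the selected devices, the sum in (5) removes all pairs that have one index on each side of $L/2$. The center does not contribute. Since $l$ is the largest depth below $L/2$, the only possible same-side pairs at distance $l$ are $(0,l)$ and $(L-l,L)$. Exactly one of them is visible, which gives the stated value.

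At lag $L/2-g$, the only pairs containing the center are $(g,L/2)$ and $(L/2,L-g)$. Only the first contributes at the selected devices. This proves correctness, and the operation count is polynomial.

*Covering probability.* There are at most $(2K)^8$ patterns on sets of size $\min(8,K)$. By Chernoff's bound, each occurs fewer than $p_0I/2$ times with probability at most $\mathrm e^{-p_0I/8}$. A union bound gives (6).

For the converse, all nonzero entries are seen with probability $(1-(1-p)^I)^K\le(1-1/K)^K\le1/\mathrm e$. ∎

*Separation of random signals.* Consider two nonzero products in (3), with $n<n'$. The entry $s_n$ occurs only in the first. Given the other entries, the two moduli agree for only one value of $|s_n|$, so separation holds almost surely.

With bounded densities, a union bound shows the following with probability $1-O(K^3t)$. Every $|s_n|$ on the support exceeds $t$ and is at least $t$ away from each such value. All differences in (3) are then at least $t^2$. Take $t$ proportional to $\delta K^{-3}$ and divide by $\|\mathbf s\|_2^2$, which is $O(K/\delta)$ with probability $1-\delta/2$. This gives the bound stated in Section II.

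## Appendix B: Proof of Theorem 2

We use three standard facts.

- **(F1)** Let $X_\nu$ be fixed $m_1\times m_2$ matrices, and let $\zeta_\nu$ be independent centered real variables with $|\zeta_\nu|\le1$. Then $\mathbb E\|\sum\zeta_\nu X_\nu\|^2\le CV\log(m_1+m_2)$, where $V=\max(\|\sum X_\nu X_\nu^*\|,\|\sum X_\nu^*X_\nu\|)$. This follows by symmetrization from the Rademacher series bound in [15].
- **(F2)** Let $H_i$ be independent positive semidefinite $m\times m$ matrices with $\|H_i\|\le R$ and $\sum\mathbb EH_i\succeq\mu\,\mathrm{Id}$. Then $\sum H_i\succeq\frac\mu2\mathrm{Id}$, except with probability at most $m\,\mathrm e^{-\mu/(8R)}$ [15].
- **(F3)** A real polynomial $q$ of degree at most two in independent Bernoulli($p$) bits satisfies $\|q\|_{L^4}\le C_p\|q\|_{L^2}$ [16, Ch. 10].

**Lemma 1.** *Let $1\le j<N$. Let $a,b\in\mathbb C^{j+1}$ satisfy $a_0=b_0=1$ and $\|a\|_2^2,\|b\|_2^2\le1/\gamma$. For $u=(x,y)\in\mathbb C^j\times\mathbb C^j$, put $x_0=y_0=0$ and*

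$$(Ju)_k=\sum_{n+m=k}d_nd'_m\Delta_{nm},\qquad\Delta_{nm}=x_nb_m+a_ny_m,\qquad1\le k\le j.$$

*Here $d_0=d'_0=1$, and the other bits are independent Bernoulli($p$). Let $\Lambda=1+\log_2(N/\gamma)$, and let $J_1,\dots,J_A$ be independent copies of $J$. There is $\kappa\in(0,1]$, depending only on $p$, such that with probability at least $1-2N\mathrm e^{-c_pA/\Lambda^2}$,*

$$\frac1A\sum_{i=1}^A\|J_iu\|_2^2\ge\kappa^2\|u\|_2^2\qquad\text{for all }u.$$

*Proof.* **1) Preconditioning.** For $1\le n,m\le j$, define the weights

$$\tau_n=\sum_{m=0}^{j-n}|b_m|^2,\qquad\tau'_m=\sum_{n=0}^{j-m}|a_n|^2 .$$

They lie in $[1,1/\gamma]$. Put $W=\mathrm{diag}(\tau,\tau')$ and $\|u\|_W^2=u^*Wu$. Let $Z$ be the $j\times j$ down-shift matrix, and let $\mathsf D=\mathrm{diag}(d_1,\dots,d_j,d'_1,\dots,d'_j)$. Write

$$\Big[\sum_{m\ge0}d'_mb_mZ^m,\ \ \sum_{n\ge0}d_na_nZ^n\Big]W^{-1/2}=B+X,$$

where $B$ is the mean and $X$ is centered. Then $J=(B+X)\mathsf DW^{1/2}$.

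For each $k\le j$,

$$\sum_{m<k}\frac{|b_m|^2}{\tau_{k-m}}\le\sum_{m\ge0}\frac{|b_m|^2}{\sum_{l\le m}|b_l|^2}\le1+\ln\frac1\gamma\le\Lambda, \tag{9}$$

and the same holds for $a$ and $\tau'$. Hence $(BB^*)_{kk}\le2\Lambda$. The deterministic matrix $Q=(\mathrm{Id}+BB^*/(2\Lambda))^{-1}$ therefore satisfies

$$Q\preceq\mathrm{Id},\qquad Q_{kk}\ge1/(Q^{-1})_{kk}\ge\tfrac12,\qquad\|Q^{1/2}B\|^2\le2\Lambda .$$

Set $\tilde J=Q^{1/2}J$, $G=\mathbb E\tilde J^*\tilde J$ and $\|u\|_G^2=u^*Gu$.

**2) Upper bounds.** The matrix $X$ is a series $\sum\zeta_\nu X_\nu$ in the variables $\xi_n=d_n-p$ and $\xi'_m=d'_m-p$ with $n,m\ge1$. The matrix $\sum X_\nu X_\nu^*$ is diagonal, with entries at most $2\Lambda$ by (9). The matrix $\sum X_\nu^*X_\nu$ is diagonal, with entries at most $1$ by the definition of $W$. With $Y=4\Lambda+2\|X\|^2$, fact (F1) gives

$$\|\tilde Ju\|_2^2\le Y\|u\|_W^2\quad\text{for all }u,\qquad\mathbb EY\le C\Lambda^2. \tag{10}$$

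Each of the two blocks of $X$ is independent of the block of $\mathsf D$ that it multiplies. For a fixed $u$, the bound $\sum X_\nu^*X_\nu\preceq\mathrm{Id}$ therefore gives

$$\|u\|_G^2\le C\Lambda\|u\|_W^2. \tag{11}$$

**3) Lower bound in expectation.** Let $\mathcal E_2$ be the sum of $|\Delta_{nm}|^2$ over $n,m\ge1$ with $n+m\le j$. Then

$$\mathcal E(u):=\sum_{n,m\ge0,\ n+m\le j}|\Delta_{nm}|^2=\|u\|_2^2+\mathcal E_2 .$$

Expand $Ju$ in the orthogonal monomials in $\xi$ and $\xi'$, and let $\mathbf e_k$ denote the standard basis vectors. The coefficient of $\xi_n\xi'_m$ is $\Delta_{nm}\mathbf e_{n+m}$. Hence $\|u\|_G^2\ge\frac12v^2\mathcal E_2$.

The coefficient of $\xi_n$ is $x_n\mathbf e_n+p\sum_{m=1}^{j-n}\Delta_{nm}\mathbf e_{n+m}$. After multiplication by $Q^{1/2}$, its squared norm is at least $\frac14|x_n|^2-\sum_{m=1}^{j-n}|\Delta_{nm}|^2$. The same bound applies to $\xi'_m$, so $\|u\|_G^2\ge v(\frac14\|u\|_2^2-2\mathcal E_2)$. Combining the two bounds gives

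$$\|u\|_2^2\le\mathcal E(u)\le C_p\|u\|_G^2. \tag{12}$$

**4) A small exceptional subspace.** Group the indices $1\le n\le j$ by $\lfloor\log_2\tau_n\rfloor$. There are at most $\Lambda$ groups.

Fix a group with largest index $n_1$. Let $b^\circ$ and $y^\circ$ be the truncations of $b$ and $y$ to $0\le m\le j-n_1$. Let $tb^\circ$ be the orthogonal projection of $y^\circ$ onto $b^\circ$. For every $n$ in the group we have $\|b^\circ\|_2^2=\tau_{n_1}\ge\tau_n/2$, and so

$$\sum_{m=0}^{j-n}|\Delta_{nm}|^2\ge\|x_nb^\circ+a_ny^\circ\|_2^2\ge\tfrac12\tau_n|x_n+ta_n|^2 .$$

The same argument applies with the two sides exchanged.

Let $\mathcal Z$ be spanned by the restrictions of $(a,0)$ to the groups for $\tau$, and of $(0,b)$ to the groups for $\tau'$. This is a fixed subspace of dimension at most $2\Lambda$. Summing the last inequality shows that every $u$ splits as $u=z+z'$, with $z\in\mathcal Z$ and

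$$\|z'\|_W^2\le4\mathcal E(u)\le C_p\|u\|_G^2 .$$

By (11) and the triangle inequality, $\|z\|_G^2\le C_p\Lambda\|u\|_G^2$.

Let $Y'=\sum_\nu\|\tilde Jz_\nu\|_2^2$, where $(z_\nu)$ is a $G$-orthonormal basis of $\mathcal Z$. Then $\mathbb EY'\le2\Lambda$ and $\|\tilde Jz\|_2^2\le Y'\|z\|_G^2$. Together with (10), this yields

$$\|\tilde Ju\|_2^2\le C_p(Y+\Lambda Y')\|u\|_G^2\qquad\text{for all }u .$$

Thus $H=G^{-1/2}\tilde J^*\tilde JG^{-1/2}$ satisfies $\mathbb EH=\mathrm{Id}$ and $\mathbb E\|H\|\le C_p\Lambda^2$.

**5) Truncation.** For a fixed unit vector $u$, the variable $u^*Hu$ is a sum of squares of real polynomials of degree at most two. By (F3) and the triangle inequality, its $L^2$ norm is at most $C_p$. For a suitable $R=C_p\Lambda^2$, the Cauchy–Schwarz and Markov inequalities then give

$$\mathbb E\big[u^*Hu\,\mathbf 1\{\|H\|>R\}\big]\le\tfrac12 .$$

Apply (F2) to the matrices $H_i\mathbf 1\{\|H_i\|\le R\}$, with $\mu=A/2$. Except with probability $2j\,\mathrm e^{-A/(16R)}$, we obtain $\sum_iH_i\succeq\frac A4\mathrm{Id}$. The lemma follows from $Q\preceq\mathrm{Id}$ and (12). ∎

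*Proof of Theorem 2.* Condition on the bits at $0$ and $L$. For $j<L/2$, the bits $d_1,\dots,d_j,d'_1,\dots,d'_j$ belong to distinct indices, so they are independent. By Chernoff's bound, Theorem 1, Lemma 1 and a union bound, the following hold together with probability at least $1-\delta$:

- there are $A\ge p^2I/2$ anchored devices;
- the masks are $1$-covering;
- the conclusion of Lemma 1 holds for the anchored devices at every $j<L/2$.

The rest of the proof is deterministic.

*Input error.* Step I is correct because $|\chi|\ge\gamma$. For an anchored device, $\|P\|_2\le\|a\|_1\|b\|_2\le\gamma^{-3/2}$. Dividing the report by $\hat\chi$ therefore gives

$$\|\hat P-P\|_2\le\epsilon_0:=4\gamma^{-5/2}\sigma .$$

By hypothesis $\epsilon_0\le c_p\gamma^{3/2}$, with $c_p$ as small as we need.

*Induction.* We claim that after each stage all decisions are correct and $\|\hat\theta-\theta\|_2\le4\epsilon_0/\kappa$. Assume this before stage $j$.

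By Cauchy–Schwarz, every residual computed at stage $j$ has error at most $C_p\gamma^{-1/2}\epsilon_0\le\gamma/100$. By Appendix A, each test compares numbers whose exact values are either equal or at least $\gamma$ apart. So all decisions at this stage are correct. For $j\ge L/2$ no component value changes, and the claim persists.

For $j<L/2$, at most two values are appended to $\hat\theta$. The error $u=\hat\theta-\theta$ then satisfies $\|u\|_2\le C_p\gamma^{-1/2}\epsilon_0$. The derivative $F'_i(\theta)$ is the restriction of $J_i$ to the coordinates of the components. Since $F_i$ is quadratic, Young's convolution inequality gives

$$\|F'_i(\hat\theta)-F'_i(\theta)\|\le\sqrt K\|u\|_2\le\kappa/2$$

and

$$\|\hat P^{(i)}-F_i(\hat\theta)+F'_i(\hat\theta)u\|_2\le\epsilon_0+\sqrt K\|u\|_2^2\le2\epsilon_0 .$$

Here we used $K\le1/\gamma$. By the first bound and Lemma 1, the stacked matrix in (7), divided by $\sqrt A$, has smallest singular value at least $\kappa/2$. By the second bound, the minimizer satisfies $\|h+u\|_2\le4\epsilon_0/\kappa$. This proves the claim.

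*Step III.* Since $|\chi|\|a\|_2\le1$ and $|\chi|\|b\|_2\le1$, the quantity (5) is computed with error at most $C_p\epsilon_0$. Its modulus is at least $\gamma$. Hence $s_0$ and $s_L$ have relative error at most $C_p\epsilon_0/\gamma$. The noncentral part of $\mathbf s$ then has Euclidean error at most $C_p\epsilon_0/\gamma$.

Recovering the center requires a division by $\bar s_g$, which costs a further factor of at most $C\gamma^{-1/2}$. The total error is at most $C_p\gamma^{-3/2}\epsilon_0\le C_p\gamma^{-4}\sigma$. ∎

## Appendix C: Proof of Theorem 3

Write $x\lesssim y$ for $x\le C_p\gamma^{-C}y$. We use the bounds $K\le1/\gamma$ and $|r_k|\le1$. Let $\eta=(c_p\gamma^{C}\varepsilon)^8$, with $c_p$ sufficiently small and $C$ sufficiently large.

**1) Moment estimation.** Given the mask, the variables $y_m\mathrm e^{\jmath k_m\omega_m}$ are independent. They have means $r_{k_m}$ and second absolute moments at most $K^2+\sigma^2$.

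Apply the median-of-means estimator to the real and imaginary parts of their products. With $C(K^2+\sigma^2)^5\eta^{-2}\log(N/\delta)$ devices, all moments of order at most five are estimated within $\eta$, with probability at least $1-\delta$. We work on this event.

**2) The outer entries.** We have $\mathbb Er_k=0$ for $k>L$ and $\mathbb Er_L=p^2\chi$, with $|\chi|\ge\gamma$. This gives $L$ exactly, and $\chi$ with error $\lesssim\eta$.

Put $U=d_0d_L=r_L/\chi$. Then $\mathbb E_*[\,\cdot\,]=\mathbb E[U\,\cdot\,]/p^2$ is the expectation conditional on being anchored. For $0<j<g$ we have $r_{L-j}=0$, whereas

$$T:=r_{L-g}=\alpha\,d_gd_L+\beta\,d_0d_{L-g},\qquad\alpha=\bar s_gs_L,\quad\beta=\bar s_0s_{L-g}.$$

Here $\max(|\alpha|,|\beta|)\ge\gamma$, and

$$\mathbb E_*T=p(\alpha+\beta),\qquad\mathbb E_*T^2-(\mathbb E_*T)^2=v(\alpha^2+\beta^2).$$

For $j=1,2,\dots$, solve these two equations with $r_{L-j}$ in place of $T$. Then $g$ is the first $j$ at which one of the two numbers obtained has modulus above $\gamma/2$. This also gives the unordered pair $\{\alpha,\beta\}$ with error $\lesssim\eta^{1/2}$. Conjugate reflection exchanges $\alpha$ and $\beta$, so either labeling of the estimates $\hat\alpha,\hat\beta$ is allowed.

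**3) The case $|\hat\alpha-\hat\beta|>\eta^{1/4}$.** Expand in the centered bits $\xi_n=d_n-p$. The coefficients of $(\xi_0,\xi_L,\xi_g,\xi_{L-g})$ in $U$, $T$ and $UT$ are, respectively,

$$p(1,1,0,0),\qquad p(\beta,\alpha,\alpha,\beta),\qquad p^2(\alpha+\beta,\alpha+\beta,\alpha,\beta).$$

Hence the statistic

$$F=\frac{UT}{p^2}-\frac Tp-\frac{\beta(U-p^2)}p$$

has mean zero and linear part $(\alpha-\beta)\xi_0$. None of its monomials contains both $\xi_g$ and $\xi_{L-g}$.

For $g<k<L-g$, the only pair within $\{0,g,L-g,L\}$ that can be at distance $k$ is $\{g,L-g\}$. So only the linear part of $F$ correlates with $r_k$. Also, $r_0$ is affine in the bits. Therefore

$$\mathbb E[Fr_0]=v(\alpha-\beta)|s_0|^2,\qquad\mathbb E[Fr_k]=vp(\alpha-\beta)\,\bar s_0s_k\quad(g<k<L-g).$$

These identities use moments of order at most three. Taking $s_0>0$, they give $s_0$ and all entries strictly between $g$ and $L-g$. The remaining entries are $s_L=\chi/s_0$, $s_{L-g}=\beta/s_0$ and $\bar s_g=\alpha/s_L$. Each entry has error $\lesssim\eta^{1/2}/\eta^{1/4}=\eta^{1/4}$.

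**4) The case $|\hat\alpha-\hat\beta|\le\eta^{1/4}$.** Now $|\alpha-\beta|\lesssim\eta^{1/4}$, so both $s_g$ and $s_{L-g}$ are nonzero. At an anchored device, $T/\hat\alpha$ differs from $n_*=d_g+d_{L-g}$ by $\lesssim\eta^{1/4}$.

For $t\in\{0,1,2\}$, let $\mathbb E_t=\mathbb E_*[\,\cdot\mid n_*=t]$. The indicator of $n_*=t$ is a quadratic polynomial in $n_*$, and the probability of this event is known. Thus the moments of order at most five give $\mathbb E_t[r_k]$ and $\mathbb E_t[r_kr_l]$ with error $\lesssim\eta^{1/4}$.

Put $L'=L-2g$ and $\psi=\bar s_gs_{L-g}=\alpha\beta/\chi$. For an anchored device and $0\le k<L'$, write

$$r_k=R_k+d_gh_k+d_{L-g}h'_k,$$

where $R_k,h_k,h'_k$ do not involve $d_g$ or $d_{L-g}$. Explicitly, $h_0=|s_g|^2$ and $h'_0=|s_{L-g}|^2$. For $k\ge1$,

$$h_k=\bar s_gs_{g+k}\,d_{g+k}+\mathbf 1\{k=g\}\,\bar s_0s_g,$$

$$h'_k=\bar s_{L-g-k}s_{L-g}\,d_{L-g-k}+\mathbf 1\{k=g\}\,\bar s_{L-g}s_L .$$

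Let $\mu_k=\mathbb Eh_k$, $\mu'_k=\mathbb Eh'_k$ and $S_k=|s_{g+k}|^2+|s_{L-g-k}|^2$. The two states with $n_*=1$ are equally likely. Moreover, $h_k$ and $h'_l$ are independent unless $k+l=L'$. Consequently, for $0\le k,l<L'$,

$$(\mathbb E_2-\mathbb E_0)[r_k]=\mu_k+\mu'_k, \tag{13}$$

$$(\mathbb E_2-2\mathbb E_1+\mathbb E_0)[r_kr_l]=\mathbb E[h_kh'_l+h'_kh_l]=\mu_k\mu'_l+\mu'_k\mu_l+\mathbf 1\{k+l=L'\}\,v\psi S_k. \tag{14}$$

*Finding $S_k$.* If $k+l=L'$ and $g\notin\{k,l\}$, the right side of (14) equals $p\psi S_k$. Since $|\psi|\ge\gamma$, this gives $S_k$.

The only value that may remain is $S_g=S_{L'-g}$, and it is needed only if $g<L'$. It follows from

$$\sum_{k=1}^{L'-1}S_k=2\sum_{g<n<L-g}|s_n|^2=\frac{2}{1-p}\Big(\frac{\mathbb Er_0}{p}-\mathbb E_2r_0\Big).$$

Before using this identity, set the estimates of $S_k$ with modulus below $\gamma/2$ to zero. At most $2K$ terms then carry an error, so every $S_k$ is known within $\lesssim\eta^{1/4}$.

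*Finding $\mu$.* Let $\nu=\mu-\mu'$. Equations (13) and (14) now give every product

$$\nu_k\nu_l=(\mu_k+\mu'_k)(\mu_l+\mu'_l)-2(\mu_k\mu'_l+\mu'_k\mu_l)$$

within a known bound $\eta'\lesssim\eta^{1/4}$.

If all estimated diagonal entries have modulus at most $4\eta'$, estimate $\nu$ by zero. Otherwise, let $z$ be a square root of the estimated diagonal entry of largest modulus, say entry $k$, and divide column $k$ by $z$. For one choice of the sign of $\nu$, we have $|z-\nu_k|\le\eta'/|z|$ and $|\nu_l|\le2|z|$ for all $l$. In both cases we obtain $\pm\nu$ with entrywise error at most $C\sqrt{\eta'}\lesssim\eta^{1/8}$.

Conjugate reflection exchanges $\mu$ and $\mu'$, so the sign is immaterial. It also exchanges $\alpha$ and $\beta$, which agree within the present accuracy. By (13), we thus know $\mu$. Taking $s_g>0$ gives

$$s_g=\sqrt{\mu_0},\qquad s_L=\frac{\alpha}{s_g},\qquad\bar s_0=\frac{\chi}{s_L},\qquad s_{L-g}=\frac{\psi}{s_g},$$

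$$s_{g+k}=\frac{\mu_k-\mathbf 1\{k=g\}\,\bar s_0s_g}{p\,s_g}\qquad(1\le k<L').$$

Each entry has error $\lesssim\eta^{1/8}$.

**5) Conclusion.** In either case, set the estimated entries of modulus below $\sqrt\gamma/2$ to zero. This recovers the support. The Euclidean error is $\lesssim\sqrt K\,\eta^{1/8}$, which is at most $\varepsilon$ by the choice of $\eta$. Part 1 gives the stated number of devices. Applying the same inversion to exact moments and letting $\varepsilon\to0$ proves the uniqueness statement. ∎

## Appendix D: Proof of Theorem 4

By Cauchy–Schwarz, replacing $\mathbf s$ with $\hat{\mathbf s}$ changes any partial sum in (2) by at most

$$\|\hat{\mathbf s}-\mathbf s\|_2\,(\|\hat{\mathbf s}\|_2+\|\mathbf s\|_2)\le3\gamma/20 .$$

The prediction under the true hypothesis is therefore within $\gamma/5$ of the measured value. It suffices to show that the exact value under any competing hypothesis differs from the true one by at least $\gamma$.

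Let $n$ and $n+k$ be the extreme visible support indices. All larger lags vanish, and $r_k=\bar s_ns_{n+k}$ has modulus at least $\gamma$. So $k$ is found correctly, and (3) identifies $n$.

At step $j$, the only terms of $r_{k-j}$ with undetermined bits are

$$d_{n+j}\,\bar s_{n+j}s_{n+k}+d_{n+k-j}\,\bar s_ns_{n+k-j}.$$

Two assignments that differ on $\mathcal K$ change this expression, up to sign, by one nonzero product or by the sum or difference of the two products. By (3), each such change has modulus at least $\gamma$. Induction on $j$ completes the proof. ∎
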